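# SECOND ORDER GROWTH AND LIPSCHITZ STABILITY OF OPTIMIZATION PROBLEMS WITH DEFINABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study possibly nonisolated optimal solutions of finite dimensional problems whose feasible sets are closed and form a semialgebraic, or more generally a definable, family. For $C^{1,1}$ objectives and uniformly bounded solution sets, second order growth is shown to imply upper Lipschitz stability at every parameter value outside a lower dimensional set that depends only on the constraints. No convexity, constraint qualification or reducibility is assumed. For given smoothness, growth and size constants, the Lipschitz constant is at most of the order of the inverse distance to this set. That order is sharp, and the local Lipschitz constant has a locally integrable majorant. For constraints $G(x,u)\in K$ with $K$ closed and definable and $G$ an arbitrary $C^{1,1}$ mapping, the same implication is proved under transversality to a finite partition of $K$.

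**Key words.** sensitivity analysis, nonisolated optima, second order growth, nondegeneracy, o-minimal structures

**AMS subject classifications.** 90C31, 49J53, 14P10

## 1. Introduction

Let $X=\mathbb R^m$ and $U=\mathbb R^d$. We are concerned with the family of problems

$$\min_{x\in X} f(x,u)\quad\text{s.t. } x\in\Phi(u),\qquad (P_u)\tag{1.1}$$

where $u\in U$ and the sets $\Phi(u)$ are closed. The main example is

$$\Phi(u)=\{x: G(x,u)\in K\},\qquad K\subset Y=\mathbb R^n.\tag{1.2}$$

Write $S(u)$ for the set of optimal solutions, $S_0:=S(u_0)$, and $f_0$ for the optimal value at $u_0$. We call $S$ *Lipschitz stable* at $u_0$ if $S(u)\subset S_0+\alpha|u-u_0|B$ for some $\alpha$ and all $u$ near $u_0$, where $B$ is the closed Euclidean unit ball. *Second order growth* means that $S_0\neq\emptyset$ and, for some $c>0$,

$$f(x,u_0)\ge f_0+c\operatorname{dist}(x,S_0)^2\tag{1.3}$$

for all $x\in\Phi(u_0)$ in a neighborhood of $S_0$. A mapping is $C^{1,1}$ if it has a locally Lipschitz derivative.

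For smooth data and bounded solution sets, (1.3) implies Lipschitz stability when the feasible set is fixed [24]. When the set moves, Robinson's constraint qualification gives in general only the Hölder exponent $1/2$ [6, Section 4.4]. Bonnans and Shapiro [5], extending work on nonlinear programming [17, 23], recovered the exponent $1$ under a nondegeneracy condition. Their condition supplies a smooth change of the variable $x$ that makes the feasible set constant. Even for two second order cone constraints, however, such a change of variable may fail to exist at every parameter value (Example 2). This raises the question of how much is needed besides (1.3).

We show that for definable constraints nothing more is needed outside a lower dimensional set $Z$ of parameters, and that *one set $Z$ serves all objectives*. For $u_0\notin Z$ and a fixed objective, the estimate has the form

$$\operatorname{dist}(x,S_0)\le \mathrm{const}\cdot\Big(1+\frac Lc\Big)\frac{|u-u_0|}{\operatorname{dist}(u_0,Z)},\qquad x\in S(u).\tag{1.4}$$

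Here $L$ and $c$ are the smoothness and growth constants of the objective on a ball around the solutions, and the leading constant depends only on the radius of that ball. The objective need not be definable.

The estimate follows from Theorem 3.2, in which the parameter is changed instead of the variable. After a definable, in general discontinuous, change of parameter, there are no exceptional values at all. Theorem 3.4 bounds the average of the worst Lipschitz constant, singly exponentially in the dimension for bounded semialgebraic families. Theorem 3.5 treats (1.2) with any closed definable $K$ and any $C^{1,1}$ mapping $G$, under a transversality condition. Examples 3 and 4 show that (1.4) has the right order and that definability cannot be replaced by convexity.

Earlier genericity results are of two kinds. Those of [3, 12] perturb the objective too, and the resulting problems have isolated solutions. They say nothing about the multiple solutions considered in [5]. Those of [4, 9, 15] concern the constraints alone, but the first order regularity they provide leads from (1.3) only to the exponent $1/2$. One could apply [9] to the normal bundles of the sets $\Phi(u)$, but this needs an error bound for stationarity, which (1.3) does not imply: consider $x^2(2+\sin(10\log|x|))$. Pointwise criteria that avoid reducibility are given in [2, 13] for isolated primal-dual solutions. To our knowledge the stability theorems below are new, also for semialgebraic constraints.

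Throughout, *definable* refers to a fixed o-minimal structure on the real field [10, 11]. A multifunction is definable if its graph is. The reader may think of semialgebraic sets, which cover semidefinite, copositive, rank and complementarity constraints. Larger structures admit exponentials and analytic functions restricted to compact boxes. A definable subset of $U$ is *thin* if its dimension is less than $d$, or equivalently if it has measure zero. The closure of a thin set is thin. We use the following facts.

- **(O1)** Given $k$ and finitely many definable sets and mappings, the ambient space has a finite partition into $C^k$ cells, compatible with the sets, on which the mappings are $C^k$. A cell is a manifold definably diffeomorphic to a Euclidean space. The members of a definable family have a bounded number of connected components. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. See [10, 11].
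- **(O2)** A definable multifunction has a definable selection on its domain [10, Chapter 6, Section 1].
- **(O3)** A definable multifunction on $U$ with closed values has a closed graph over the complement of a closed thin set [10, Chapter 6, Section 2].
- **(O4)** A bounded definable set of dimension $d$ is the union of the images of finitely many definable $C^1$ mappings on $(0,1)^d$ whose derivatives have norm at most $1$. This is the Yomdin–Gromov theorem in the form of [22, Theorem 2.3], after subdividing the cube.

## 2. Nondegeneracy of chords

Instead of transporting the whole feasible set, we transport two points at a time. We control the direction of the line through them, but not the relative change of their distance. A *chord* of $\Phi(u)$ is a triple $\omega=(x_1,x_2,\theta)$ such that

$$x_1,x_2\in\Phi(u),\qquad |\theta|=1,\qquad x_1-x_2\in\mathbb R\theta .$$

The case $x_1=x_2$ is allowed. Let $\operatorname{Ch}(u)$ be the set of chords of $\Phi(u)$.

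**Definition 2.1.** *Let $\mathcal V\subset X$ and let $\mathcal U\subset U$ be open. We say that $\Phi$ is $\kappa$-nondegenerate on $\mathcal V\times\mathcal U$ if its graph is closed over $\mathcal U$ and the following holds. Through every chord of $\Phi(u)$, $u\in\mathcal U$, with endpoints in $\mathcal V$ there passes a selection $(x_1(\cdot),x_2(\cdot),\theta(\cdot))$ of $\operatorname{Ch}$, defined near $u$ and differentiable at $u$, with*

$$\|Dx_1(u)\|\le\kappa,\qquad\|Dx_2(u)\|\le\kappa,\qquad\|D\theta(u)\|\le\kappa .$$

*Example 1.* Suppose that $x_0$ is nondegenerate in the sense of [5], with $C^{1,1}$ data. Locally $\Phi(u)$ is then the image of a fixed set under diffeomorphisms $T(\cdot,u)$, with $T$ of class $C^{1,1}$. The selections $x_i(u)=T(z_i,u)$ have bounded derivatives and satisfy $\|D(x_1-x_2)\|=O(|x_1-x_2|)$. This bounds $D\theta$; if $x_1=x_2$ we keep $\theta$ constant. So Definition 2.1 holds near $(x_0,u_0)$.

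*Example 2.* For $u>1$ let

$$\Phi(u)=\{x\in\mathbb R^3:\ x_3\ge(x_1^2+ux_2^2)^{1/2},\ x_3\ge(ux_1^2+x_2^2)^{1/2}\}.$$

A local $C^1$ diffeomorphism carrying $\Phi(u)$ near $0$ onto a relatively open part of $\Phi(u')$ fixes the apex, which is the only point with a pointed tangent cone. Its derivative is then a linear isomorphism of the two cones, and so it matches their boundary quadrics. The matrices $Q_1,Q_2$ of these quadrics satisfy $\det(Q_1-tQ_2)=0$ for $t=1/u,1,u$. The ratio of the extreme roots is an invariant, so $u=u'$. Hence the origin is degenerate in the sense of [5] for every $u>1$, however the constraints are written.

With exponentials even a bi-Lipschitz change of variable may not exist, as Parusiński observed. The sets $\{0\le x_1\le1,\ 0\le x_2\le x_1^u\}$, $u>1$, are pairwise inequivalent, because the area within distance $r$ of the cusp has order $r^{u+1}$.

We begin with some standard estimates. All cubes have edges parallel to the axes.

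**Lemma 2.2.** (i) *Let $g:U\times\mathbb R^l\to\mathbb R^N$ be bounded and definable. There is $C$ such that $\int_Q\|D_ug(u,z)\|\,du\le C\sigma^{d-1}$ for all $z$ and all cubes $Q$ of side $\sigma$.*

(ii) *Let $g:U\to\mathbb R^N$ be bounded and definable. There is a nonempty closed thin set $Z$ outside which $g$ is $C^1$ and $\|Dg(u)\|\le 1/(2\operatorname{dist}(u,Z))$.*

(iii) *Let $g(s,t)$ be a definable real function with $g(s,t)\to0$ as $t\downarrow0$, for each $s$ in an interval. Then $\partial_sg(s,t)\to0$ for all but finitely many of these $s$.*

*Proof.* (i) On a line parallel to the $i$th axis, each level set of a component $g_k$ has at most $n_0$ connected components. The number $n_0$ is independent of the line, the level and $z$. By the change of variable formula, the integral of $|\partial_ig_k|$ along the line is at most $2n_0\sup|g_k|$. Now use Fubini's theorem.

(ii) Choose a $C^2$ cell decomposition such that, on each open cell, every $\partial_i^2g_k$ has constant sign and every $g_k$ has oscillation at most $\beta:=1/(2\sqrt{Nd})$. Let $Z$ consist of the other cells and the origin. On the open ball of radius $r=\operatorname{dist}(u,Z)$ about $u$, the function $g_k$ is convex or concave in each variable. Hence $|\partial_ig_k(u)|\le\beta/r$.

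(iii) For all but finitely many $s$, the derivative exists for small $t$ and has a limit in $[-\infty,\infty]$. Suppose that the assertion fails. After a change of sign, there are $\beta>0$ and an interval of values $s$ for each of which $\partial_sg(s,t)>\beta$ when $t$ is small. By (O1) this inequality holds on a rectangle $[s_1,s_2]\times(0,t_0)$. Then $g(s_2,t)-g(s_1,t)\ge\beta(s_2-s_1)$ for all small $t$, a contradiction. □

We shall twice use a consequence of the implicit function theorem. Suppose that the tangent space at $(u,\omega)$ of a $C^1$ manifold in $U\times\mathbb R^N$ contains the graph of a linear mapping $A:U\to\mathbb R^N$. Then the manifold contains the graph of a local $C^1$ mapping with value $\omega$ and derivative $A$ at $u$.

The next lemma says that finitely many selections of a multifunction dominate the motion of all its points.

**Lemma 2.3.** *Let $\Psi$ be a definable multifunction from $U$ into a bounded subset of $\mathbb R^N$. There exist a closed thin set $Z$ and a bounded definable mapping $q:U\to\mathbb R^{Nd}$, of class $C^1$ outside $Z$, with the following property. For every $u\notin Z$ and $\bar\omega\in\Psi(u)$ there is a $C^1$ selection $\omega(\cdot)$ of $\Psi$ near $u$ such that $\omega(u)=\bar\omega$ and*

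$$|D\omega(u)h|\le|Dq(u)h|\qquad\forall h\in U.\tag{2.1}$$

*Proof.* Decompose the graph of $\Psi$ into $C^1$ cells, taking the coordinates of $u$ first. Put into $Z$ those projections of cells to $U$ that are thin. Every other cell projects submersively onto an open set. For $(u,\omega)$ in such a cell, let $A(u,\omega)h$ be the shortest vector $v$ for which $(h,v)$ is tangent to the cell. Then $A(u,\omega)$ is linear, depends definably on $(u,\omega)$, and is the derivative of a local $C^1$ selection through $\omega$.

Let $\omega(\cdot)$ be any definable selection. Outside a thin set it is $C^1$ and its graph lies locally in one cell. There, by minimality,

$$|A(u,\omega(u))h|\le|D\omega(u)h|\qquad\forall h.\tag{2.2}$$

We claim that the set of $u$ with $\sup_{\omega\in\Psi(u)}\|A(u,\omega)\|=\infty$ is thin. Otherwise it contains a cube $Q$. By (O2) there is a definable $\omega(u,z)\in\Psi(u)$, for $u\in Q$ and $z>0$, with $\|A(u,\omega(u,z))\|\ge z$. By (2.2), $\int_Q\|D_u\omega(u,z)\|\,du\ge z\operatorname{vol}Q$. This contradicts Lemma 2.2(i). Add this thin set to $Z$.

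Let $u\notin Z$ with $\Psi(u)\ne\emptyset$. The set $E=\{A(u,\omega)^Te:\omega\in\Psi(u),\ |e|\le1\}$ is bounded. Choose from $E$ a basis of its span whose volume is at least half the supremum of such volumes. By Cramer's rule, all coordinates of elements of $E$ in this basis have modulus at most $2$. Hence there are $\omega_1,\dots,\omega_d\in\Psi(u)$, possibly repeated, such that

$$|A(u,\omega)h|\le2\sum_{j=1}^d|A(u,\omega_j)h|\qquad\forall\omega\in\Psi(u),\ \forall h.\tag{2.3}$$

By (O2) the $\omega_j$ can be taken to be definable functions of $u$. Put $q:=2\sqrt d\,(\omega_1,\dots,\omega_d)$, extended by zero. After enlarging and closing $Z$, we obtain (2.1) from (2.2), (2.3) and the Cauchy–Schwarz inequality. □

The device of selecting a nearly worst point for each parameter value goes back to Kurdyka [18]. Daniilidis and Drusvyatskiy [8] used it for sets that move with one parameter.

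**Theorem 2.4.** *Let $\Phi$ be definable with closed values. There are finitely many definable mappings $\varphi_j:(0,1)^d\to U$, whose images cover $U$, such that each $\Phi\circ\varphi_j$ is $(1+R)^2$-nondegenerate on $RB\times(0,1)^d$ for every $R>0$.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. In any Euclidean space, $\tau(x):=x/(1+|x|)$ is a semialgebraic $C^1$ diffeomorphism onto the open unit ball, and $|D\tau(x)v|\ge|v|/(1+|x|)^2$. Apply Lemma 2.3 to

$$\Psi(u):=\{(\tau(x_1),\tau(x_2),\theta):(x_1,x_2,\theta)\in\operatorname{Ch}(u)\}.$$

By (O3) we may assume that the graph of $\Phi$ is closed over $U\setminus Z$.

Now apply (O4) to the set $\{(\tau(u),q(u)):u\notin Z\}$. This covers $U\setminus Z$ by the images of finitely many definable $C^1$ mappings $\varphi:(0,1)^d\to U\setminus Z$ with $\|D(q\circ\varphi)\|\le1$. By (2.1), through each point of $\Psi(\varphi(s))$ there passes a selection of $\Psi\circ\varphi$ whose derivative at $s$ has norm at most $1$. Applying $\tau^{-1}$ to its first two components gives the required selection of chords.

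The set $Z$ is a finite union of images of definable mappings $\iota:\mathbb R^k\to U$ with $k<d$. Apply the induction hypothesis to each $\Phi\circ\iota$, compose the resulting mappings with $\iota$, and add $d-k$ dummy variables. □

For constraints of the form (1.2) there is also a pointwise criterion, in which only $K$ has to be definable.

**Theorem 2.5.** *Let $K\subset Y$ be closed and definable, and let $k\ge1$. There is a finite partition of $K$ into definable $C^k$ manifolds with the following property. Let $G:X\times U\to Y$ be any $C^{1,1}$ mapping, let $y_0:=G(x_0,u_0)$ lie in the member $M$ of the partition, and suppose that*

$$D_xG(x_0,u_0)X+T_M(y_0)=Y.\tag{2.4}$$

*Then the multifunction (1.2) is $\kappa$-nondegenerate on a neighborhood of $(x_0,u_0)$ for some $\kappa$.*

*Proof.* Fix an auxiliary partition of $K$ into $C^1$ cells. Let $N(y)$ be the normal space at $y$ of the cell containing $y$. Let $\Sigma(\bar y)$ be the set of limits of sequences $\lambda_i-\lambda_i'$ with

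$$\lambda_i\in N(y_i),\quad\lambda_i'\in N(y_i'),\quad y_i,y_i'\to\bar y,\quad|\lambda_i'|\,|y_i-y_i'|\to0.\tag{2.5}$$

The multifunction $\Sigma$ is definable. We claim that, for every $C^1$ cell $M\subset K$, we have $\Sigma(y)\perp T_M(y)$ outside a lower dimensional subset of $M$.

Suppose not. By (O1) and (O2) there are a definable $C^1$ curve $\gamma(s)$ in $M$ and a definable $\zeta(s)\in\Sigma(\gamma(s))$ with $\zeta(s)\cdot\dot\gamma(s)\ne0$ on an interval. For $t>0$ let $e(s,t)$ be the infimum of

$$|y-\gamma(s)|+|\lambda-\lambda'-\zeta(s)|+|y-y'|/t+t|\lambda'|\tag{2.6}$$

over $y,y'\in K$, $\lambda\in N(y)$ and $\lambda'\in N(y')$. Given sequences as in (2.5), one can choose $t_i\to0$, $t_i>0$, with $|y_i-y_i'|/t_i\to0$ and $t_i|\lambda_i'|\to0$. So the lower limit of $e(s,t)$ as $t\downarrow0$ is zero, and by (O1) so is the limit.

Choose $y,y',\lambda,\lambda'$ as definable functions of $(s,t)$ for which (2.6) is at most $e(s,t)+t$. For all but finitely many $s$ and all small $t$, the functions $y$ and $y'$ are $C^1$ near $(s,t)$, and each stays in one auxiliary cell. Therefore

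$$0=\lambda\cdot\partial_sy-\lambda'\cdot\partial_sy'=(\lambda-\lambda')\cdot\partial_sy+t\lambda'\cdot\partial_s\frac{y-y'}{t}.$$

By Lemma 2.2(iii), the right side tends to $\zeta(s)\cdot\dot\gamma(s)$ for all but finitely many $s$. This contradiction proves the claim. Descending induction on dimension now gives a partition of $K$ into $C^k$ cells $M$ such that $\Sigma(y)\perp T_M(y)$ for all $y\in M$.

Assume (2.4). Then there is $C$ such that

$$|\lambda-\lambda'|\le C\big(|J^T(\lambda-\lambda')|+|\lambda'|\,|y-y'|\big)\tag{2.7}$$

for all $y,y'\in K$ near $y_0$, all $\lambda\in N(y)$ and $\lambda'\in N(y')$, and all $J$ near $D_xG(x_0,u_0)$. Indeed, otherwise we could normalize $|\lambda-\lambda'|=1$ and pass to a limit. This would give a unit vector in $\Sigma(y_0)$ orthogonal to both summands in (2.4).

Take $u$ near $u_0$ and $x_1,x_2\in\Phi(u)$ near $x_0$, and put $r=|x_1-x_2|$. Let $y_i,J_i,H_i$ be the values of $G,D_xG,D_uG$ at $(x_i,u)$. Their differences for $i=1,2$ are $O(r)$. Let $\lambda_i\in N(y_i)$. Taking $\lambda'=0$ in (2.7) gives $|\lambda_i|\le C|J_i^T\lambda_i|$. Using (2.7) once more, we obtain a constant $C'$, independent of $u,x_1,x_2$, with

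$$|H_1^T\lambda_1-H_2^T\lambda_2|\le C'\,\big|(J_1^T\lambda_1-J_2^T\lambda_2,\ rJ_2^T\lambda_2)\big| .$$

Thus the vector on the left is a linear function, of norm at most $C'$, of the pair on the right. Extend this function by zero on the orthogonal complement of its domain, and transpose. We get linear mappings $A_1,F:U\to X$, of norm at most $C'$, such that

$$(J_1^T\lambda_1-J_2^T\lambda_2)\cdot A_1h+rJ_2^T\lambda_2\cdot Fh+(H_1^T\lambda_1-H_2^T\lambda_2)\cdot h=0$$

for all $\lambda_1,\lambda_2,h$. With $A_2:=A_1-rF$, this says that $J_iA_ih+H_ih\perp N(y_i)$ for $i=1,2$.

Since $|\lambda_i|\le C|J_i^T\lambda_i|$, the preimage under $G$ of the auxiliary cell through $y_i$ is a $C^1$ manifold near $(x_i,u)$. The graph of $A_i$ is tangent to it. So $A_i$ is the derivative of a selection of $\Phi$ through $x_i$. If $r>0$, the bound $\|A_1-A_2\|\le C'r$ gives $\|D\theta\|\le C'$. If $r=0$, we use one selection twice and keep $\theta$ constant. □

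The cone $\Sigma$ and its orthogonality to a suitable partition are, for subanalytic sets, part of the theory of Kashiwara and Schapira [16, Section 8.3]. Inequality (2.7) is related to the second order qualification condition of [19, 2, 13]. Condition (2.4) has the same form as the transversality condition in [5], but $K$ need not be locally a product along $M$.

## 3. Stability analysis

We first compare two individual problems: minimization of a differentiable function $f$ over $\Phi(u_0)$, and of a function $\psi$ over $\Phi(u)$. Let $\mathcal V\subset X$ be convex, and consider the following assumptions.

- **(A1)** On $\mathcal V$, the gradient $\nabla f$ is bounded by $L$ and Lipschitz with constant $L$, and $\psi-f$ is Lipschitz with constant $\ell$.
- **(A2)** The set $S_0$ of minimizers of $f$ over $\Phi(u_0)$ is nonempty, and the growth inequality (1.3) holds on $\Phi(u_0)\cap\mathcal V$.
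- **(A3)** The point $b\in\Phi(u)$ satisfies $\psi(b)\le\inf_{\Phi(u)}\psi+\varepsilon$.

We seek estimates of the form

$$\operatorname{dist}(b,S_0)\le\Big(5+\frac{13L}{c}\Big)\delta+\frac{4\ell}{c}+2\sqrt{\frac{\varepsilon}{c}},\tag{3.1}$$

where $\delta$ does not depend on the objectives. For a fixed feasible set and $\delta=0$ this is, up to constants, Shapiro's bound [24, Lemma 2.1].

**Proposition 3.1.** *Let $\Phi$ be $\kappa$-nondegenerate on $\mathcal V\times\mathcal U$, where $\mathcal U$ is open, convex and contains $u_0$ and $u$. Assume (A1)–(A3). Let $a$ be a point of $S_0$ nearest to $b$, put $\rho:=|a-b|$, and suppose that $\mathcal V$ contains the closed balls of radius $\rho/5$ about $a$ and $b$. Then (3.1) holds with $\delta=\kappa|u-u_0|$.*

*Proof.* It suffices to prove (3.1) for each $\delta>\kappa|u-u_0|$, and we may assume that $\rho\ge5\delta$. For $t\in[0,1]$ put $u_t:=u_0+t(u-u_0)$ and

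$$v_1(t):=\min\{f(x):x\in\Phi(u_t),\ |x-a|\le\delta t\},$$
$$v_2(t):=\min\{f(x):x\in\Phi(u_t),\ |x-b|\le\delta(1-t)\},$$

with $\min\emptyset=+\infty$. Both functions are lower semicontinuous, because the graph of $\Phi$ is closed.

Suppose that $t<1$ and that $v_1(t)$ is attained at $x_1$. By Definition 2.1 there is a curve $x_1(s)\in\Phi(u_s)$ through $x_1$ whose speed at $t$ is less than $\delta$. Any such curve stays in the growing ball for $s>t$ close to $t$. Hence, for these $s$,

$$v_1(s)\le f(x_1(s))\le v_1(t)+L\delta(s-t).\tag{3.2}$$

Together with lower semicontinuity and $v_1(0)=f(a)$, this shows that $v_1(t)-L\delta t$ is finite and nonincreasing on $[0,1]$. Reversing time, we find that $v_2(t)+L\delta t$ is finite and nondecreasing. Put $w:=v_2-v_1$. Since $w(t)+2L\delta t$ is nondecreasing,

$$w(t_1)\le w(t_2)-\int_{t_1}^{t_2}\dot w(t)\,dt\qquad(t_1\le t_2).\tag{3.3}$$

Let $t\in(0,1)$ be a point at which $v_1$ and $v_2$ are differentiable, and let $x_1,x_2$ be corresponding minimizers. Write $x_1-x_2=r\theta$ with $r=|x_1-x_2|$. Then $|r-\rho|\le\delta$, so $4\delta\le r\le6\rho/5$. Take a selection of chords through $(x_1,x_2,\theta)$. Along the segment $u_s$ its derivatives at $t$ satisfy $|\dot x_1|,|\dot x_2|,|\dot\theta|<\delta$. Moreover

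$$\dot x_1-\dot x_2=\dot r\theta+r\dot\theta,\qquad|\dot r|=|\theta\cdot(\dot x_1-\dot x_2)|\le2\delta .$$

The first inequality in (3.2) gives $\dot v_1\le\nabla f(x_1)\cdot\dot x_1$. Its counterpart $v_2(s)\le f(x_2(s))$, valid for $s<t$ close to $t$, gives $\dot v_2\ge\nabla f(x_2)\cdot\dot x_2$. Hence

$$-\dot w\le(\nabla f(x_1)-\nabla f(x_2))\cdot\dot x_1+r\,\nabla f(x_2)\cdot\dot\theta+\dot r\,\nabla f(x_2)\cdot\theta .$$

Each of the first two terms is at most $Lr\delta$. The last term accounts for the stretching of the chord, and it is controlled by $w$ itself. Indeed $f(x_1)-f(x_2)=-w$, so Taylor's formula gives $|\nabla f(x_2)\cdot\theta|\le|w|/r+Lr/2$. Thus, almost everywhere,

$$-\dot w\le3Lr\delta+\frac{2\delta}{r}|w|\le4L\delta\rho+\frac12|w|.\tag{3.4}$$

Put $\bar w:=\max\{w(1),0\}$ and $t^*:=\inf\{t:w(t)\le\bar w\}$. Monotonicity of $w(t)+2L\delta t$ gives $w(t^*)\le\bar w$. If $t^*>0$, then $w$ is positive on $[0,t^*)$ and has a finite supremum $w^*$ there. By (3.3) and (3.4), $w^*\le\bar w+4L\delta\rho+w^*/2$. In either case,

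$$w(0)\le2\bar w+8L\delta\rho.\tag{3.5}$$

The value $v_2(0)$ is attained at a point of $\Phi(u_0)$ within $\delta$ of $b$. By (A2), $w(0)\ge c(\rho-\delta)^2\ge\frac{16}{25}c\rho^2$. The value $v_1(1)$ is attained at a point $b'\in\Phi(u)$ within $\delta$ of $a$. By (A1) and (A3), $w(1)=f(b)-f(b')\le\varepsilon+\frac65\ell\rho$. So (3.5) yields

$$\tfrac{16}{25}c\rho^2\le2\varepsilon+\big(\tfrac{12}{5}\ell+8L\delta\big)\rho,$$

and (3.1) follows. □

The growing and shrinking balls imitate the cone of dependence argument for Hamilton–Jacobi equations [7]. We now come to the main result.

**Theorem 3.2.** *Let $\Phi$ be definable with closed values. There exist a bounded definable injection $p:U\to U$ and a nonempty closed thin set $Z$, both depending only on $\Phi$, with the following property. Let $u_0,u\in U$ and $R>0$. Suppose that (A1)–(A3) hold with $\mathcal V=2RB$, and that $S_0$ and $b$ lie in $RB$. Then (3.1) holds with*

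$$\delta=(1+2R)^2\,|p(u)-p(u_0)|.\tag{3.6}$$

*If $u_0\notin Z$, it also holds with*

$$\delta=(1+2R)^2\,\frac{|u-u_0|}{\operatorname{dist}(u_0,Z)}.\tag{3.7}$$

*Proof.* Take the mappings $\varphi_j$ of Theorem 2.4. For each $u$ choose definably an index $j(u)$ and a point $s(u)\in(0,1)^d$ with $\varphi_{j(u)}(s(u))=u$. Put $p(u):=s(u)+2j(u)e_1$, where $e_1$ is the first coordinate vector. This mapping is bounded, definable and injective.

Since $\operatorname{dist}(b,S_0)\le2R$, inequality (3.1) is trivial when $\delta\ge(1+2R)^2/2$. This covers the case $j(u)\ne j(u_0)$, in which $|p(u)-p(u_0)|\ge1$. If $j(u)=j(u_0)=j$, apply Proposition 3.1 to $\Phi\circ\varphi_j$ at the parameters $s(u_0)$ and $s(u)$. This gives (3.6).

Let $Z$ be the set given by Lemma 2.2(ii) for $p$. If $|u-u_0|\le\operatorname{dist}(u_0,Z)/2$, then $\|Dp\|\le1/\operatorname{dist}(u_0,Z)$ on the segment $[u_0,u]$, and (3.7) follows from (3.6). Otherwise (3.7) falls under the trivial case. □

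**Corollary 3.3.** *Let $\Phi$ be definable with closed values, and let $u_0\notin Z$. Suppose that* (i) *$f(x,u)$ is $C^{1,1}$,* (ii) *second order growth holds at $u_0$, and* (iii) *the sets $S(u)$ are uniformly bounded for $u$ near $u_0$. Then $S$ is Lipschitz stable at $u_0$.*

*Proof.* Choose $R$ such that $S(u)\subset RB$ for $u$ near $u_0$. By compactness, (1.3) holds on all of $\Phi(u_0)\cap2RB$ with a smaller $c$. For $\psi=f(\cdot,u)$ we have $\ell=O(|u-u_0|)$. Now use (3.7) with $\varepsilon=0$. □

In polynomially bounded structures this qualitative statement can also be approached through Lipschitz stratifications [20, 21, 14], although we have not found it in the literature. Example 2 shows that this route is closed in general. It also does not give the next theorem. For $\Phi(u)=\{0,u\}\subset\mathbb R$, a vector field transporting $\Phi(u)$ has Lipschitz constant at least $1/|u|$, which is not integrable.

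Suppose now that all the sets $\Phi(u)$ lie in $B$. Define the *worst Lipschitz constant* $\mu(u_0)$ as the infimum of the numbers $\mu\ge0$ for which $u_0$ has a neighborhood on which

$$\operatorname{dist}(b,S_0)\le\mu\,(1+L/c)\,|u-u_0|$$

whenever (A1)–(A3) hold with $\mathcal V=2B$, $\psi=f$ and $\varepsilon=0$. Thus the objective may be chosen after $u_0$ is known.

**Theorem 3.4.** *Let $\Phi$ be definable with closed values contained in $B$. There is $C$ such that $\mu$ is majorized almost everywhere by a definable function whose mean over every cube of side $\sigma$ is at most $C/\sigma$. If the graph of $\Phi$ is a Boolean combination of sign conditions on $k\ge1$ polynomials of degree at most $D$, where $D\ge2$, one can take*

$$C=(kD)^{(m+d)^{O(1)}},\tag{3.8}$$

*independently of their coefficients.*

*Proof.* For $\omega\in\operatorname{Ch}(u)$ let $\nu(u,\omega)$ be the infimum of the Frobenius norms of the linear mappings $A$ with

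$$\operatorname{dist}(\omega+Ah,\operatorname{Ch}(u+h))=o(|h|).$$

These mappings are exactly the derivatives at $u$ of selections through $\omega$. Put $\kappa(u):=\sup_\omega\nu(u,\omega)$, and $\kappa(u):=0$ if $\Phi(u)$ is empty. The function $\kappa$ is definable. By Lemma 2.3, (O1) and (O3), there is a closed thin set outside which $\kappa$ is finite and continuous and the graph of $\Phi$ is closed. Near a point $u_0$ outside this set, $\Phi$ is $\kappa'$-nondegenerate for every $\kappa'>\kappa(u_0)$. Proposition 3.1 gives $\mu(u_0)\le13\kappa(u_0)$.

Let $E$ be the set of pairs $(u,\omega)$ with $\omega\in\operatorname{Ch}(u)$ and $\kappa(u)\le2\nu(u,\omega)<\infty$. Its fiber is nonempty whenever $0<\kappa(u)<\infty$. A definable selection $\omega(\cdot)$ of $E$ satisfies

$$\kappa(u)\le2\|D\omega(u)\|_F\tag{3.9}$$

almost everywhere on its domain. So the first assertion follows from (O2) and Lemma 2.2(i).

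For (3.8) we use quantifier elimination and the bound on the number of realizable sign conditions [1, Chapters 7 and 14]. Consider a formula with a fixed number of quantifier blocks, $N\ge2$ variables in all, and $k$ polynomials of degree at most $D$. It defines a union of at most $\Delta=(kD)^{N^{O(1)}}$ sets, each given by at most $\Delta$ equations $P_i=0$ and inequalities $Q_i>0$ of degree at most $\Delta$.

The definition of $E$ is such a formula, with $O((m+d)^2)$ variables and $O(k+m)$ polynomials of degree $O(D)$. So $E$ is a union of such sets $E_j$, with $\Delta$ of the form (3.8). For $u$ in the projection of $E_j$, let $\beta(u)$ be the supremum of the $\beta\in(0,1]$ for which the system $P_i(u,\omega)=0$, $Q_i(u,\omega)\ge\beta$ has a solution. Let $\omega_j(u)$ be the lexicographically least point of the compact solution set for $\beta=\beta(u)/2$. Put $\omega_j(u)=0$ elsewhere.

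The graph of $\omega_j$ is again defined with a fixed number of quantifier blocks. Hence the number $n_0$ in the proof of Lemma 2.2(i), taken for $\omega_j$, is of the form (3.8). The components of $\omega_j$ are bounded by $1$. Integrating (3.9) and summing over $j$ completes the proof. □

By Jensen's inequality, in the semialgebraic case the upper mean of $\log(1+\mu)$ over a cube of side $\sigma\le1$ is at most $(m+d)^{O(1)}\log(kD)+\log(1/\sigma)$. Exponential dependence on $m$ in (3.8) is unavoidable. The equations $x_1=u\in[-1,1]$ and $x_{i+1}=2x_i^2-1$ define a point of $\sqrt m\,B$ whose last coordinate has total variation $2^m$.

We turn to constraint mappings that need not be definable.

**Theorem 3.5.** *Let $\Phi$ be given by (1.2), where $K$ is closed, definable and partitioned as in Theorem 2.5. Suppose that* (i) *$f$ and $G$ are $C^{1,1}$,* (ii) *second order growth holds at $u_0$,* (iii) *condition (2.4) holds at every $x_0\in S_0$, and* (iv) *the sets $S(u)$ are uniformly bounded for $u$ near $u_0$. Then $S$ is Lipschitz stable at $u_0$.*

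*If the partition and a mapping $G_0:X\to Y$ are of class $C^{m+1}$, then for almost every $v\in Y$ condition (iii) holds for all $f$ and all $G$ with $G(\cdot,u_0)=G_0+v$.*

*Proof.* Suppose that there are $u_i\to u_0$ and $b_i\in S(u_i)$ with $\operatorname{dist}(b_i,S_0)/|u_i-u_0|\to\infty$. By (iv) we may assume that $b_i\to x_0\in\Phi(u_0)$. Theorem 2.5 provides a selection of $\Phi$ through a point of $S_0$ that is continuous at $u_0$. Hence $\limsup f(b_i,u_i)\le f_0$, and so $x_0\in S_0$. The points of $S_0$ nearest to $b_i$ also tend to $x_0$.

By Theorem 2.5, Proposition 3.1 applies for large $i$, with $\mathcal V$ a small ball about $x_0$, $\ell=O(|u_i-u_0|)$ and $\varepsilon=0$. This gives a contradiction.

The last assertion is Sard's theorem for the finitely many mappings $(x,y)\mapsto y-G_0(x)$ from $X\times M$ to $Y$. □

With Example 1 in place of Theorem 2.5, the same proof recovers [5, Theorem 3.2] for finite dimensional parameters. Two last examples show the limits of the results.

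*Example 3.* Let $\Phi(u)$ be the segment $[0,u]\subset\mathbb R^2$. For $0<|u_0|\le1/2$ take a unit vector $e\perp u_0$, and put $z=u_0/2+e$ and $f(x)=|x-z|^2/2$. Theorem 3.2 applies with $R=1$, $L=4$ and $c=1/2$. For $u$ near $u_0$ the solution is $(z\cdot u)u/|u|^2$. Its derivative in the direction $e$ has norm at least $1/|u_0|$.

For any thin $Z\subset\mathbb R^2$ there is a ray from the origin along which $\operatorname{dist}(u_0,Z)/|u_0|$ stays bounded away from zero as $u_0\to0$. So the order of (3.7) is exact.

The same computation shows that any $p$ satisfying (3.6) has variation bounded away from zero on all small circles about the origin. For a definable $p$ continuous at the origin these variations would tend to zero, by the argument of Lemma 2.2(i). Thus $p$ must be discontinuous, although $\Phi$ is Lipschitz continuous in the Hausdorff metric.

*Example 4.* We construct a closed convex $K$ and a linear $G$, satisfying Slater's condition, for which the conclusion of Corollary 3.3 fails at every $u_0\in[0,1]$.

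Put $w_0=1$. Inductively, let $\Gamma_k$ be the set of multiples of $w_{k-1}/8$ in $[-k-1,k+1]$, and choose $w_k>0$ with $k\,(\#\Gamma_k)\,w_k\le w_{k-1}/100$. The function

$$g(y,u):=\sum_{k\ge1}w_k\sum_{j\in\Gamma_k}|y-ku-j|$$

is finite and convex on $\mathbb R^2$. Let $K$ be its epigraph and $G(x,u)=(x_1,u,x_2)$.

Given $u_0\in[0,1]$, choose $j_k\in\Gamma_k$ so that the intervals $ku_0+j_k+[w_k/2,w_k]$ are nested and lie in $[0,1/2]$. Let $y_0$ be their common point, take $s\in\partial_yg(y_0,u_0)$, and put

$$f(x)=x_2-sx_1+(x_1-y_0)^2/2 .$$

Conditions (i)–(iii) of Corollary 3.3 hold. The first coordinate $y(u)$ of the unique solution satisfies

$$y_0+s-y(u)\in\partial_yg(y(u),u).\tag{3.10}$$

Suppose that $|y(u)-y_0|\le\alpha|u-u_0|$ near $u_0$. For large $k$ and $u_\pm=u_0\pm2w_k/k$ we then have $|y(u_\pm)-y_0|<w_k/2$. Compare the two sides of (3.10) at $u_-$ and $u_+$. The slope of the term $(k,j_k)$ changes from $w_k$ to $-w_k$. All other terms of level at most $k$ keep their slopes. The terms of higher level contribute a change of at most $2w_k/99$. Hence $y(u_+)-y(u_-)>w_k$, a contradiction.
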